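# Inverse soft-Q Learning from Observations: Global Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations often record the states an expert visits but not its actions. Inverse soft-Q learning (IQ-Learn) handles this by substituting the learner's own actions for the missing ones and refitting a single $Q$-function. Garg et al. proved that this iteration never increases the entropy-regularized $f$-divergence to the expert's state distribution. We determine when it reaches the optimum, and how fast. It converges to the global optimum on every finite MDP if and only if $f$ is differentiable. For a class containing both KL divergences, squared Hellinger and Jensen–Shannon, the error after $k$ steps is at most $2f''(1)\log|\mathcal A|/k$, whatever the state space, discount, expert and temperature. For these four divergences the factor 2 can be dropped, and the resulting constant is optimal. For the $\chi^2$-divergence we show that no such uniform rate exists, and we prove geometric convergence after polynomially many steps.

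## 1 Introduction

Imitation learning can be posed as matching the occupancy measure of an expert [2]. IQ-Learn [1] solves this matching problem by one maximization over a soft $Q$-function, provided the expert's actions are recorded. When only states are recorded, its objective depends on the current policy, and the method becomes a fixed-point iteration.

The theorem that Garg et al. prove for this iteration [1, Appendix C.4] is a monotonic improvement guarantee. It gives no rate, and it allows the iterates to stop at a poor policy. The usual rates for alternating minimization do not fill this gap. They need either a Lipschitz gradient, which fails as action probabilities approach zero, or a five-point inequality, whose classical proof is specific to the KL divergence.

Our main tool is a scalar inequality that holds whenever $tf''(t)$ is non-increasing and $t^2f''(t)$ is non-decreasing. It makes a state-weighted KL divergence a potential function for the iteration, even when the iteration minimizes a different divergence.

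We make the following contributions:

- We show that differentiability of $f$ is necessary and sufficient for global convergence (Theorem 4.1).
- We prove last-iterate rates that do not depend on the number of states or the horizon, with matching lower bounds (Theorems 4.3 and 4.4).
- We identify exactly which power divergences have a uniform rate (Proposition 4.5).
- We give a polynomial iteration bound for $\chi^2$, the main choice in the experiments of [1] (Theorem 4.6).

**Table 1.** The optimality gap after $k$ steps from the uniform policy, with $n$ actions and temperature $\tau$, for the six $f$-divergences listed in [1]. The guarantee in [1] is that the gap does not increase.

| Divergence | $f(t)$ | Upper bound | Lower bound |
|---|---|---|---|
| Reverse KL | $t\log t$ | $\frac{\tau\log n}{(1+\tau)^k-1}$ | tight for all $k,\tau$ as $n\to\infty$ |
| Forward KL | $-\log t$ | $\frac{\log n}{k}$ | constant is optimal |
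| Squared Hellinger | $(\sqrt t-1)^2$ | $\frac{\log n}{2k}$ | constant is optimal |
| Jensen–Shannon | $t\log t-(t+1)\log\frac{t+1}2$ | $\frac{\tau\log n}{2((1+\tau)^k-1)}$ | constant is optimal |
| Pearson $\chi^2$ | $(t-1)^2$ | geometric, with polynomial constants | no rate uniform in $\tau$ |
| Total variation | $\frac12\lvert t-1\rvert$ | none | can stall forever |

## 2 Background

**Preliminaries.** We consider a finite MDP $(\mathcal S,\mathcal A,p_0,\mathcal P,\gamma)$ with $\gamma\in(0,1)$ and $n=|\mathcal A|$. Unreachable states are removed. We write $\mathcal PU(s,a)=\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}U(s')$. A policy $\pi$ has normalized state occupancy $\rho_\pi$ and state-action occupancy $\mu_\pi=\rho_\pi\pi$. Let
$$H(\pi)=-\mathbb E_{\mu_\pi}\log\pi,\qquad K(\pi\|\pi')=\mathbb E_{\mu_\pi}\log(\pi/\pi').$$
The occupancies form the polytope of nonnegative solutions of the flow equation $\rho=(1-\gamma)p_0+\gamma\mathcal P^\top\mu$, and $H$ is continuous and concave on it [2]. A policy is *positive* if all its entries are positive. Its occupancy is then positive too.

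**Statistical distances.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and define $f(0)$ as a limit. Put $D_f(p\|q)=\mathbb E_qf(p/q)$ and
$$\phi(x)=\inf_{t>0}\{f(t)+tx\}=-f^*(-x).$$
The function $\phi$ is concave and non-decreasing. Given a positive target distribution $\rho_E$ on $\mathcal S$ and a temperature $\tau>0$, the goal is to minimize
$$F(\pi)=D_f(\rho_\pi\|\rho_E)-\tau H(\pi).$$
We call $\rho_E$ *realizable* if it is the state occupancy of some policy $\pi_E$. Our convergence theorems do not require this.

**Soft $Q$-functions.** For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, let
$$V_Q(s)=\tau\log\sum_ae^{Q(s,a)/\tau},\qquad \pi_Q=e^{(Q-V_Q)/\tau},\qquad \mathcal T^*Q=Q-\gamma\mathcal PV_Q.$$
The map $\mathcal T^*$ from $Q$-functions to rewards is a bijection, because the soft Bellman operator is a $\gamma$-contraction.

**State-only IQ-Learn.** For a policy $\beta$, define
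$$\mathcal J_\beta(Q)=\mathbb E_{s\sim\rho_E,\,a\sim\beta(\cdot|s)}\big[\phi(\mathcal T^*Q(s,a))\big]-(1-\gamma)\mathbb E_{p_0}V_Q. \tag{1}$$
Starting from any $Q_0$, the iteration is
$$\pi_k=\pi_{Q_k},\qquad Q_{k+1}\in\arg\max_Q\mathcal J_{\pi_k}(Q). \tag{2}$$
Positivity of $\rho_E$ is needed for (2) to be defined. If $\rho_E(s)=0$, lowering the reward at $s$ always increases (1).

**Theorem (Garg et al. [1], stated there with $\tau=1$).** *The iterates of (2) satisfy $F(\pi_{k+1})\le F(\pi_k)$.*

We study the gap $\Delta_k=F(\pi_k)-\min F$.

## 3 Framework

It is convenient to work with the cost $y=-\mathcal T^*Q$ and the cost-to-go $U=-V_Q$. They satisfy
$$y(s,a)+\tau\log\pi_Q(a|s)=U(s)-\gamma\mathcal PU(s,a). \tag{3}$$
Conversely, any $y$, $U$ and positive policy $\pi$ satisfying (3) arise from $Q=\tau\log\pi-U$.

The first lemma makes precise the duality used in [1]. For positive $\beta$, let
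$$G_\beta(\pi)=D_f(\mu_\pi\|\rho_E\beta)-\tau H(\pi).$$

**Lemma 3.1.**

*(a) For positive $\beta$, the objective $\mathcal J_\beta$ attains its maximum. A function $Q$ is a maximizer if and only if $y\in\partial f\big(\mu_{\pi_Q}/(\rho_E\beta)\big)$ entrywise. In that case $\pi_Q$ is the unique minimizer of $G_\beta$.*

*(b) $F$ has a unique minimizer $\pi^*$. It is positive, and $F(\pi)-F(\pi^*)\ge\tau K(\pi\|\pi^*)$ for all $\pi$.*

For $\chi^2$, [1] uses the non-monotone function $x-x^2/4$ in place of $\phi$. It lies below $\phi$ and agrees with it at every point $-f'(t)$ with $t>0$. By (a), it produces the same iterates.

Write $\rho_k,\mu_k$ for the occupancies of $\pi_k$, and set
$$w_k(s)=\frac{\rho_k(s)}{\rho_E(s)},\qquad z_k(s,a)=\frac{\pi_k(a|s)}{\pi_{k-1}(a|s)}.$$
For differentiable $f$, Lemma 3.1 says that the cost at step $k\ge1$ is $y_k=f'(w_kz_k)$.

**Lemma 3.2.** *For $k\ge1$ we have $F(\pi_{k-1})-F(\pi_k)\ge\tau K(\pi_{k-1}\|\pi_k)$. Moreover, for every $\pi$ with $v=\rho_\pi/\rho_E>0$,*
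$$F(\pi_k)-F(\pi)+\tau K(\pi\|\pi_k)=\mathbb E_{\rho_E}[f(w_k)-f(v)]+\langle\mu_\pi-\mu_k,y_k\rangle. \tag{4}$$

Both lemmas are proved in Appendix A.

## 4 Convergence Guarantees

### 4.1 General $f$-divergences

**Theorem 4.1.** *Fix $f$ and $\tau>0$.*

*(a) If $f$ is differentiable on $(0,\infty)$, then $\pi_k\to\pi^*$ for every MDP, target and $Q_0$. The rewards $\mathcal T^*Q_k$ converge to the state-only reward $-f'(\rho_{\pi^*}/\rho_E)$. If $f'$ is locally Lipschitz, $\Delta_k\to0$ geometrically.*

*(b) If $f$ is not differentiable, there is a three-state MDP with a realizable target on which (2) has a suboptimal fixed point.*

The proof is in Appendix B. For total variation, we also give an example in which the uniform policy is a fixed point and its gap is arbitrarily close to $1/4$.

### 4.2 Dimension-free rates

Call $f$ **admissible** if it is $C^2$, $f''(1)>0$, and
$$tf''(t)\ \text{ is non-increasing},\qquad t^2f''(t)\ \text{ is non-decreasing}.$$
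Admissible functions are closed under positive combinations. The first four entries of Table 1 are admissible: $t^2f''(t)$ equals $t$, $1$, $\sqrt t/2$ and $t/(1+t)$, respectively.

**Lemma 4.2.** *If $f$ is admissible, then for all $u,v,w>0$,*
$$f(w)-f(v)+vf'(u)-wf'(w)\le v^2f''(v)\log(u/w), \tag{5}$$
$$f'(u)-f'(w)\ge wf''(w)(1-w/u). \tag{6}$$

We apply (5) with $w=w_k$ and $u=w_kz_k$. The coefficient on the right then depends only on the comparison policy, so the right side telescopes over $k$.

**Theorem 4.3.** *Let $f$ be admissible. Let $\pi$ be any policy with $v=\rho_\pi/\rho_E>0$, and put $L=\max_s v(s)f''(v(s))$. For every $Q_0$ and $k\ge1$,*
$$F(\pi_k)-F(\pi)\le\frac{\mathbb E_{s\sim\rho_E}\big[v^2f''(v)\,\mathrm{KL}\big(\pi(\cdot|s)\|\pi_0(\cdot|s)\big)\big]}{\sum_{j=0}^{k-1}(1+\tau/L)^j}. \tag{7}$$
*In particular, if $\pi_0$ is uniform and $L$ is computed at $\pi^*$, then*
$$\Delta_k\le\frac{c\,f''(1)\log n}{\sum_{j=0}^{k-1}(1+\tau/L)^j}\le\frac{c\,f''(1)\log n}{k}. \tag{8}$$
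*Here $c=2$ in general, and $c=1$ if $t^2f''(t)$ is concave.*

The proofs are in Appendix C. All four examples have $c=1$. Reverse KL and Jensen–Shannon also have $L\le1$, which gives the remaining bounds in the first four rows of Table 1. For instance, with $\tau=1$, Jensen–Shannon satisfies
$$\Delta_k\le\frac{\log n}{2(2^k-1)}\quad\text{on every finite MDP.}$$
If the target is realizable and $\pi_0$ is uniform, taking $\pi=\pi_E$ in (7) bounds the imitation error itself:
$$D_f(\rho_k\|\rho_E)\le\big(f''(1)/k+\tau\big)\log n.$$

### 4.3 Lower bounds

**Theorem 4.4.** *Consider three-state MDPs with $n$ actions, a realizable target and uniform $\pi_0$.*

*(a) For reverse KL and any fixed $k\ge1$ and $\tau>0$, the supremum of $\Delta_k/\log n$ over these instances tends to $\tau/((1+\tau)^k-1)$ as $n\to\infty$.*

*(b) For every admissible $f$ and $\sigma>0$ there is a constant $C$ with the following property. Whenever $n\ge C$ and $k\ge C\log n$, some instance has $\Delta_k\ge(1-\sigma)f''(1)\log n/k$ for all sufficiently small $\tau$.*

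Thus the last bound in (8) is optimal within a factor 2 for every admissible $f$, and its constant is exact when $c=1$.

Within the family of power divergences, admissibility is also necessary. These are the divergences with $f''(t)=t^{\alpha-2}$, and they are admissible exactly when $0\le\alpha\le1$.

**Proposition 4.5.** *For a power divergence, the following are equivalent:*

1. *$0\le\alpha\le1$.*
2. *There is a function $B(k,n)$, tending to zero as $k\to\infty$ for each $n$, such that $\Delta_k\le B(k,n)$ for all MDPs, targets and temperatures when $\pi_0$ is uniform.*

*For each $\alpha>1$, statement 2 fails already on one fixed MDP with a realizable target.*

Both results are proved in Appendix D.

### 4.4 The $\chi^2$-divergence

The $\chi^2$-divergence has $\alpha=2$. Its first step can almost remove an action that is needed later, so any rate must depend on $\tau$. We show that polynomial dependence suffices. We normalize $D_f=\frac12\chi^2$; other multiples follow by rescaling $\tau$ and $F$.

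**Theorem 4.6.** *Let $f(t)=(t^2-1)/2$ and let $\pi_0$ be uniform. Put*
$$W=\max\Big\{\tau,\frac1{\min_s\rho_E(s)}\Big\},\qquad M=\frac{W}{(1-\gamma)\tau},\qquad N=90M^4+8M^2\log n.$$
*Then, for all $k\ge0$,*
$$\Delta_k\le\frac W2\Big(1+\frac{\tau}{9W}\Big)^{N-k}.$$

The bound does not involve the smallest action probability, which can be exponentially small in $1/\tau$. The proof, in Appendix E, shows that all but $N$ steps contract the gap.

## 5 Extensions

### 5.1 Non-differentiable divergences

The failure in Theorem 4.1(b) can be avoided by replacing the average over actions in (1) with a minimum:
$$\mathcal J_{\min}(Q)=\mathbb E_{s\sim\rho_E}\big[\min_a\phi(\mathcal T^*Q(s,a))\big]-(1-\gamma)\mathbb E_{p_0}V_Q.$$

**Proposition 5.1.** *For every $f$, the objective $\mathcal J_{\min}$ is concave and has maximum value $F(\pi^*)$. For all $Q$,*
$$\tau K(\pi^*\|\pi_Q)\le F(\pi^*)-\mathcal J_{\min}(Q).$$
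*In particular, every maximizer has $\pi_Q=\pi^*$.*

### 5.2 Partly observed actions

Suppose the actions at each state are partitioned into cells of size at most $m$. The demonstrations give a positive distribution $\omega_E$ on pairs $o=(\text{state},\text{cell})$. Define $F$ using the divergence between distributions of $o$. In (1), draw $o\sim\omega_E$ and then draw $a$ from the current policy conditioned on $o$.

**Corollary 5.2.** *For admissible $f$ and uniform $\pi_0$, this iteration satisfies $\Delta_k\le c\,f''(1)\log m/k$, with $c$ as in Theorem 4.3.*

For $m=1$ the bound is zero. This recovers, for admissible $f$, the result of [1] that one maximization over $Q$ suffices when actions are observed. Both statements of this section are proved in Appendix C.

## 6 Related Work

**Imitation learning:** The iteration and its monotonicity are due to Garg et al. [1], building on the duality of Ho and Ermon [2]. Viano et al. [3] and Moulin et al. [4] prove guarantees for related algorithms that use expert actions. For state-only data, Sun et al. [5] analyze an adversarial method, and Ma et al. [6] solve a regularized matching problem by Fenchel duality. Proposition 5.1 is a simple use of the same kind of duality. These works do not analyze (2).

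**Alternating minimization:** Iteration (2) minimizes $G_\beta(\pi)$ alternately in $\pi$ and $\beta$. For KL, such schemes go back to the five-point property of Csiszár and Tusnády [7]. Léger and Aubin-Frankowski [8] derive rates for general costs that have this property. For reverse KL, (2) is also a Bregman proximal point method [9] with the conditional relative entropy used in [3]. The upper bounds for the two KL divergences follow from these known techniques, and the summation that ends our proof of (7) is standard [8]. What Theorem 4.3 adds is the inequality that covers the whole admissible class. Beck [10] obtains rates under Lipschitz gradients, and the last step of Theorem 4.1(a) is an argument of that kind. Burri [11] proves rates for a different problem, the minimization of a Rényi divergence over product states, with instance-dependent constants.

**Methods based on general divergences:** Using a KL potential for a non-KL proximal step, by comparing $f'$ with a logarithm, is an idea of Iusem, Svaiter and Teboulle [12, 13]. In their setting the kernel is centered at ratio 1. Here it is centered at $w_k(s)$, which changes with the state and the step, and (5) accounts for that movement. Li and Vidyashankar [14] use a surrogate of the same form as $G_\beta$ for latent-variable models, and prove descent and local contraction. The count of limit points by their supports in Appendix B is classical for EM [15]. The sup-norm argument in Appendix E is inspired by the analysis of entropy-regularized natural policy gradient for a fixed reward [16].

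## 7 Discussion and Outlook

Monotonic improvement holds for all the divergences considered here, but their behavior differs sharply. Admissible divergences converge at a rate independent of the state space and the horizon, $\chi^2$ converges at a rate that must depend on the temperature, and total variation can stall.

Like the theorem we strengthen, our results assume a tabular $Q$-function and exact maximization in (2). They do not cover the variant that updates the policy after each gradient step. The examples in Theorem 4.4 choose their own discount factor, so they do not settle the best constant for a prescribed $\gamma$. We do not claim that the exponents in Theorem 4.6 are optimal.

## Appendix A: Proofs for Section 3

The flow equation gives $\langle\mu_\pi,U-\gamma\mathcal PU\rangle=(1-\gamma)\langle p_0,U\rangle$. Integrating (3) against $\mu_\pi$ therefore yields
$$\langle\mu_\pi,y\rangle-\tau H(\pi)=(1-\gamma)\langle p_0,U\rangle+\tau K(\pi\|\pi_Q). \tag{9}$$
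With $u=\mu_\pi/(\rho_E\beta)$, it follows that
$$G_\beta(\pi)-\mathcal J_\beta(Q)=\tau K(\pi\|\pi_Q)+\mathbb E_{\rho_E\beta}\big[f(u)-uy-\phi(-y)\big]. \tag{10}$$
The bracket is nonnegative. For $u>0$ it vanishes exactly when $y\in\partial f(u)$. The same computation with $\beta=\pi$ and $u=\rho_\pi/\rho_E$ does not need $\pi$ to be positive, and gives
$$F(\pi)-\mathcal J_\pi(Q)\ge\tau K(\pi\|\pi_Q). \tag{11}$$

We also use
$$(1-\gamma)\|\mu_\pi-\mu_{\pi'}\|_1\le\sqrt{2K(\pi\|\pi')}. \tag{12}$$
To prove it, write $\mu_\pi-\mu_{\pi'}=\rho_\pi(\pi-\pi')+(\rho_\pi-\rho_{\pi'})\pi'$. The first term has norm at most $\sqrt{2K(\pi\|\pi')}$ by the Pinsker and Jensen inequalities. The second has norm at most $\gamma\|\mu_\pi-\mu_{\pi'}\|_1$ by the flow equation. In particular, if $\pi'$ is positive, $K(\pi\|\pi')=0$ forces $\pi=\pi'$.

**Proof of Lemma 3.1.** Fenchel's theorem [17, Theorem 31.1] states that if the domains of proper convex functions $A,B$ have intersecting relative interiors, then
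$$\inf(A+B)=\max_y\{-A^*(y)-B^*(-y)\},$$
with the maximum attained. Let $B=-\tau H$ on the occupancy polytope and $B=+\infty$ elsewhere. The relative interior of the polytope consists of the positive occupancies. By (9), $-B^*(-y)=(1-\gamma)\langle p_0,U\rangle$.

For (a), take $A(\mu)=D_f(\mu\|\rho_E\beta)$. It is finite on the open positive orthant, and $-A^*(y)=\mathbb E_{\rho_E\beta}\phi(-y)$. Hence $\min G_\beta=\max\mathcal J_\beta$, where the minimum exists by compactness and lower semicontinuity. A pair $(\pi,Q)$ is therefore optimal exactly when both terms on the right of (10) vanish. This proves (a).

For (b), take $A(\mu)=D_f(\sum_a\mu(\cdot,a)\|\rho_E)$, with value $+\infty$ if a marginal is negative. Its conjugate is infinite unless $y$ depends only on the state, and then $-A^*(y)=\mathbb E_{\rho_E}\phi(-y)$. So there is a $Q^*$ with state-only cost such that $\mathcal J_\pi(Q^*)=\min F$ for all $\pi$. Now (11) proves (b), with $\pi^*=\pi_{Q^*}$. ∎

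**Proof of Lemma 3.2.** Jensen's inequality at each state gives $G_\beta\ge F$. By (11) and Lemma 3.1,
$$F(\pi_{k-1})-\tau K(\pi_{k-1}\|\pi_k)\ge\mathcal J_{\pi_{k-1}}(Q_k)=G_{\pi_{k-1}}(\pi_k)\ge F(\pi_k).$$
For (4), apply (9) with $Q=Q_k$ to both $\pi$ and $\pi_k$, and subtract. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Differentiable $f$

Here $f'$ is continuous and non-decreasing. Let $W\ge1/\min_s\rho_E(s)$, so that $w_k\le W$.

**Step 1: the occupancies converge.** By Lemma 3.2, $\sum_kK(\pi_{k-1}\|\pi_k)<\infty$. Hence $\|\mu_k-\mu_{k-1}\|_1\to0$ by (12).

Let $\bar\mu=\bar\rho\bar\pi$ be a subsequential limit, and let $\bar w=\bar\rho/\rho_E$. Lower semicontinuity gives $F(\bar\pi)<\infty$. Along the subsequence, $z_k\to1$ on the support of $\bar\mu$. On that support, therefore,
$$y_k+\tau\log\pi_k\to f'(\bar w)+\tau\log\bar\pi. \tag{13}$$
Let $\mu_\pi$ have the same support as $\bar\mu$. By (3) and the flow equation, $\langle\mu_\pi-\bar\mu,\,y_k+\tau\log\pi_k\rangle=0$. Passing to the limit and using convexity of $f$,
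$$F(\pi)-F(\bar\pi)\ge\langle\mu_\pi-\bar\mu,\,f'(\bar w)+\tau\log\bar\pi\rangle+\tau K(\pi\|\bar\pi)=\tau K(\pi\|\bar\pi).$$
By (12), $\bar\mu$ is the unique minimizer of $F$ among occupancies with its support. So there are finitely many limit points. Since the sequence is bounded and its increments tend to zero, it converges to one of them, which we again call $\bar\mu$.

**Step 2: the values are bounded.** Each state has an action with $z_k\le1$, and for that action $y_k\le f'(W)$. Since $\log\pi_k\le0$, (3) gives $\max U_k\le f'(W)+\gamma\max U_k$. Thus
$$U_k\le f'(W)/(1-\gamma)\qquad(k\ge1). \tag{14}$$
Let $\mathcal S_+$ be the support of $\bar\rho$. For each $s\in\mathcal S_+$, choose $a$ with $\bar\mu(s,a)>0$. The distribution $\mathcal P(\cdot|s,a)$ is supported on $\mathcal S_+$. By (3) and (13), $U_k(s)-\gamma\mathcal PU_k(s,a)$ is bounded in $k$. Applying this at a state minimizing $U_k$ over $\mathcal S_+$ gives $U_k\ge-C$ on $\mathcal S_+$, with $C$ independent of $k$.

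**Step 3: the limit is positive.** Fix $s\in\mathcal S_+$ and any action $a$. At each step, either $\pi_k(a|s)>\pi_{k-1}(a|s)$ or $y_k(s,a)\le f'(W)$. In the second case, (3) and Step 2 give
$$\tau\log\pi_k(a|s)\ge-C-f'(W)/(1-\gamma).$$
Hence $\inf_k\pi_k(a|s)>0$, and so $\bar\mu(s,a)>0$.

It follows that $\mathcal S_+$ is closed under all transitions. It also contains the support of $p_0$, so $\mathcal S_+=\mathcal S$ and $\bar\mu>0$. Since $\pi^*$ is positive, Step 1 gives $\bar\mu=\mu_{\pi^*}$. The rewards converge by (13).

**Step 4: the geometric rate.** Suppose $f'$ is locally Lipschitz. For $\lambda\in[0,1]$, let $\pi^\lambda$ have occupancy $(1-\lambda)\mu_k+\lambda\mu_{\pi^*}$, and let $v=\rho_{\pi^\lambda}/\rho_E$. These occupancies are bounded away from zero, uniformly in $k$ and $\lambda$. Expand $f(v\pi^\lambda/\pi_k)$ around $v$. The linear term has mean zero under $\pi_k$, so
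$$G_{\pi_k}(\pi^\lambda)-F(\pi^\lambda)\le C_1\lambda^2\|\mu_k-\mu_{\pi^*}\|_1^2\le C_2\lambda^2\Delta_k.$$
The second inequality uses (12) and Lemma 3.1(b), and the constants do not depend on $k$ or $\lambda$. Now $F(\pi_{k+1})\le G_{\pi_k}(\pi^\lambda)$, and $F$ is convex in the occupancy. Hence $\Delta_{k+1}\le(1-\lambda+C_2\lambda^2)\Delta_k$. A small fixed $\lambda$ proves the claim. ∎

### B.2 Non-differentiable $f$

A *star MDP* starts in a state $s_0$, from which action $a$ leads to a distribution $P_a$ over the other states. All the other states are absorbing. Every policy has $\rho_\pi(s_0)=1-\gamma$.

Suppose $\partial f(t_0)$ has nonempty interior. Choose $q\in(0,1)$ with $p=t_0q<1$. Choose
$$c_2\in\partial f\Big(\frac{1-p}{1-q}\Big),\qquad c_1\in\operatorname{int}\partial f(t_0),\qquad c_1\ne c_2.$$
Take a star MDP with absorbing states $s_1,s_2$, in which $n_i$ actions lead to $s_i$. Choose $n_1,n_2\ge1$ and then $\gamma$ so that
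$$\tau\log\frac{p/n_1}{(1-p)/n_2}=\frac{\gamma}{1-\gamma}(c_2-c_1). \tag{15}$$
This is possible because $n_1,n_2$ can give the left side either sign. The expert moves to $s_1$ with probability $q$.

At $s_0$, let $\pi$ give probability $p/n_1$ to each action leading to $s_1$, and $(1-p)/n_2$ to each other action. Let $\pi$ be uniform at $s_2$ and slightly non-uniform at $s_1$. Let $y(s_0,\cdot)$ be a constant in $\partial f(1)$, and for $i=1,2$ set
$$y(s_i,a)=c_i-\tau\log\big(n\pi(a|s_i)\big),\qquad U(s_i)=\frac{c_i-\tau\log n}{1-\gamma}.$$
Then (3) holds at $s_1$ and $s_2$. By (15), it holds at $s_0$ for a suitable $U(s_0)$. If $\pi(\cdot|s_1)$ is close enough to uniform, then $y\in\partial f(\rho_\pi/\rho_E)$ everywhere. By Lemma 3.1, $\pi$ is a fixed point. It is suboptimal, because making it uniform at $s_1$ increases the entropy and preserves $\rho_\pi$. ∎

**Total variation.** Take $n_1=n_2=1$, $\gamma=1/2$ and $q\in(1/2,1)$. For the uniform policy, set $y(s_1,\cdot)=-1/2$ and $y(s_2,\cdot)=1/2$. At $s_0$, give the action leading to $s_i$ the cost $-y(s_i,\cdot)$. These costs satisfy the subgradient condition, and (3) holds with $U(s_i)=2(y(s_i,\cdot)-\tau\log2)$ and $U(s_0)=-2\tau\log2$. So the uniform policy is a fixed point for every $\tau$. Its gap is within $\tau\log2$ of $(q-1/2)/2$.

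## Appendix C: Proofs for Sections 4.2 and 5

**Proof of Lemma 4.2.** All integrals are oriented, and each inequality holds for either order of the endpoints. Since $tf''(t)$ is non-increasing,
$$v\big(f'(u)-f'(v)\big)=v\int_v^utf''(t)\,\frac{dt}t\le v^2f''(v)\log\frac uv.$$
Let $g(t)=tf'(t)-f(t)$. Since $t^2f''(t)$ is non-decreasing,
$$g(w)-g(v)=\int_v^wt^2f''(t)\,\frac{dt}t\ge v^2f''(v)\log\frac wv.$$
Subtracting gives (5). The same monotonicity gives
$$f'(u)-f'(w)=\int_w^ut^2f''(t)\,\frac{dt}{t^2}\ge w^2f''(w)\Big(\frac1w-\frac1u\Big),$$
which is (6). ∎

**Proof of Theorem 4.3.** Define
$$\Phi_k=\mathbb E_{s\sim\rho_E}\big[v^2f''(v)\,\mathrm{KL}(\pi(\cdot|s)\|\pi_k(\cdot|s))\big],\qquad e_k=F(\pi_k)-F(\pi).$$
At each state, $\mathbb E_{a\sim\pi_k}[1/z_k]=1$. So (6) with $u=w_kz_k$ gives $\mathbb E_{a\sim\pi_k}y_k\ge f'(w_k)$. Substituting this into (4) and applying (5),
$$\begin{aligned}
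e_k+\tau K(\pi\|\pi_k)&\le\mathbb E_{\rho_E\pi}\big[f(w_k)-f(v)+vf'(w_kz_k)-w_kf'(w_k)\big]\\
&\le\mathbb E_{\rho_E\pi}\big[v^2f''(v)\log z_k\big]=\Phi_{k-1}-\Phi_k.
\end{aligned} \tag{16}$$
Since $\rho_Ev=\rho_\pi$, we have $\Phi_k\le L\,K(\pi\|\pi_k)$. With $r=1+\tau/L$, this gives $e_k+r\Phi_k\le\Phi_{k-1}$. Multiplying the $j$-th inequality by $r^{j-1}$ and summing yields
$$\sum_{j=1}^kr^{j-1}e_j\le\Phi_0.$$
The sequence $e_j$ is non-increasing, so (7) follows.

For uniform $\pi_0$, each KL term in $\Phi_0$ is at most $\log n$. Admissibility gives $t^2f''(t)\le f''(1)\max\{1,t\}$. Since $\mathbb E_{\rho_E}v=1$, we get $\mathbb E_{\rho_E}[v^2f''(v)]\le2f''(1)$. If $t^2f''(t)$ is concave, Jensen's inequality improves this to $f''(1)$. ∎

**Proof of Proposition 5.1.** Each entry of $\mathcal T^*Q$ and of $-V_Q$ is concave in $Q$, and $\phi$ is concave and non-decreasing. So $\mathcal J_{\min}$ is concave. The inequality follows from $\mathcal J_{\min}\le\mathcal J_{\pi^*}$ and (11). The function $Q^*$ from Appendix A has a state-only cost, so $\mathcal J_{\min}(Q^*)=F(\pi^*)$. ∎

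**Proof of Corollary 5.2.** Let $\rho_E$ be the state marginal of $\omega_E$. The sampling distribution at step $k$ equals $\rho_E\beta$ for a positive policy $\beta$, so Lemma 3.1(a) applies. Jensen's inequality within cells gives $G_\beta\ge F$, with equality at $\pi_{k-1}$. Hence $F(\pi_k)$ is non-increasing.

Now let $w_k$ and $v$ be the ratios of the cell masses of $\mu_k$ and $\mu_\pi$ to $\omega_E$, and let $z_k=\pi_k(a|o)/\pi_{k-1}(a|o)$. Again $y_k=f'(w_kz_k)$, and (9) gives (4) with $\omega_E$ in place of $\rho_E$. The derivation of (16), applied within each cell, gives $e_k\le\Phi_{k-1}-\Phi_k$ for
$$\Phi_k=\mathbb E_{o\sim\omega_E}\big[v^2f''(v)\,\mathrm{KL}(\pi(\cdot|o)\|\pi_k(\cdot|o))\big].$$
As before, $\Phi_0\le cf''(1)\log m$. Sum over the steps and take the infimum of $F(\pi)$ over positive $\pi$, which equals $\min F$ by convexity. ∎

## Appendix D: Proofs for Section 4.3

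Consider a star MDP (Appendix B.2) whose expert plays $\nu_E$ at $s_0$, and let $\pi_0$ be uniform. The iterates remain uniform at the absorbing states, since this choice minimizes both terms of $G_{\pi_{k-1}}$ there and does not affect the state occupancy. So $\nu_k=\pi_k(\cdot|s_0)$ is the unique minimizer of
$$R(\nu)+D_f(\nu\|\nu_{k-1})-\tau h(\nu), \tag{17}$$
where $h$ is Shannon entropy and
$$R(\nu)=\frac\gamma{1-\gamma}D_f\Big(\sum_a\nu(a)P_a\,\Big\|\,\sum_a\nu_E(a)P_a\Big).$$
On such policies, $F$ equals $(1-\gamma)(R-\tau h)$ plus a constant. Adding a multiple of $t-1$ to $f$ changes neither the policies nor the gaps.

### D.1 Proof of Theorem 4.4

Normalize $f'(1)=0$. Action 1 leads to $s_1$. Every other action leads to $s_2$ with probability $\eta$, and to $s_1$ otherwise. The expert puts total mass $\zeta$ on these other actions, where $\eta,\zeta\in(0,1)$. Then $R$ depends only on $x=1-\nu(1)$:
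$$R(x)=\frac\gamma{1-\gamma}\Big[\eta\zeta f\Big(\frac x\zeta\Big)+(1-\eta\zeta)f\Big(\frac{1-\eta x}{1-\eta\zeta}\Big)\Big].$$
Put $\varepsilon=R'(1)>0$. For fixed $\eta$ and $\zeta$, we can give $\varepsilon$ any positive value by choosing $\gamma$.

By symmetry, $\nu_k$ is constant on actions $2,\dots,n$. Let $\theta_k=\log(\nu_k(1)/\nu_k(2))$ and $x_k=1-\nu_k(1)$. Stationarity in (17) gives
$$f'(z_k(s_0,1))-f'(z_k(s_0,2))+\tau\theta_k=R'(x_k)\le\varepsilon. \tag{18}$$
Suppose that $\ell>0$ has the following property:
$$t_2\le1\le t_1,\quad f'(t_1)-f'(t_2)\le\varepsilon\quad\Longrightarrow\quad f'(t_1)-f'(t_2)\ge\ell\log(t_1/t_2). \tag{19}$$
If $\theta_k>\max\{0,\theta_{k-1}\}$, then $z_k(s_0,2)\le1\le z_k(s_0,1)$. In that case (18) and (19) give $\ell(\theta_k-\theta_{k-1})+\tau\theta_k\le\varepsilon$. Induction from $\theta_0=0$ yields
$$\theta_k\le\bar\theta_k:=\frac\varepsilon\tau\big(1-(1+\tau/\ell)^{-k}\big)\le\frac{k\varepsilon}\ell.$$

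Fix a small $\sigma>0$, and suppose that $\bar\theta_k\le(1-\sigma)\log n$. Then $\nu_k(1)\le e^{\theta_k}/(n-1)\le2n^{-\sigma}$. Convexity gives $R(x_k)\ge R(1)-\varepsilon\nu_k(1)$. Comparing with $\nu_E$, at which $R=0$, we obtain
$$\Delta_k\ge(1-\gamma)\big[R(1)-2n^{-\sigma}\varepsilon-\tau\log n\big]. \tag{20}$$

**Part (a).** Here $f'=\log$, so (19) holds with $\ell=1$. Choose
$$\varepsilon=\frac{(1-\sigma)\tau\log n}{1-(1+\tau)^{-k}},\qquad\eta=\frac12.$$
Let $\zeta\to0$, adjusting $\gamma$ to keep $\varepsilon$ fixed. Both $R(1)$ and $R'(1)$ equal $\frac\gamma{1-\gamma}\big[\frac12\log(1/\zeta)+O(1)\big]$. Hence $\gamma\to0$ and $R(1)\to\varepsilon$. Divide (20) by $\log n$, let $n\to\infty$, and then let $\sigma\to0$. The resulting lower bound is
$$\frac\tau{1-(1+\tau)^{-k}}-\tau=\frac\tau{(1+\tau)^k-1}.$$
Theorem 4.3 gives the matching upper bound.

**Part (b).** We first show that $f(t)/(tf'(t))\to1$ as $t\to\infty$. The function $tf''(t)$ decreases to a limit $\lambda\ge0$, and
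$$f'(t)-\frac{f(t)}t=\frac1t\int_1^tsf''(s)\,ds\to\lambda.$$
If $\lambda=0$, the claim follows from $f'(t)\ge f'(2)>0$ for $t\ge2$. If $\lambda>0$, it follows from $f'(t)\to\infty$.

The ratio $R(1)/R'(1)$ does not depend on $\gamma$, and it tends to $\zeta f(1/\zeta)/f'(1/\zeta)$ as $\eta\to0$. So we can fix $\zeta$ and $\eta$ with $R(1)\ge(1-\sigma)\varepsilon$.

Set $\ell=(1-\sigma)f''(1)$ and $\varepsilon=(1-\sigma)\ell\log n/k$, so that $\bar\theta_k\le(1-\sigma)\log n$. If $C$ is large, then $\varepsilon$ is small. The hypothesis of (19) then forces $t_1,t_2$ close to 1, so (19) holds by continuity of $f''$. For large $C$ we also have $\gamma\le\sigma$ and $2n^{-\sigma}\le\sigma$. For every $\tau\le\sigma\varepsilon/\log n$, (20) now gives
$$\Delta_k\ge(1-\sigma)^3(1-3\sigma)f''(1)\frac{\log n}k.$$
Replacing $\sigma$ by $\sigma/6$ completes the proof. ∎

### D.2 Proof of Proposition 4.5

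For $\alpha\in[0,1]$, apply Theorem 4.3. In the other cases we may multiply $f$ by a positive constant, since this only rescales $\tau$ and the gaps.

**The case $\alpha>1$.** Take $f(t)=(t^\alpha-1)/\alpha$ and $b=\alpha-1$. Use a star MDP with $\gamma=1/2$, three absorbing states, and
$$P_1=(1,0,0),\quad P_2=(\tfrac12,\tfrac12,0),\quad P_3=(0,\tfrac12,\tfrac12),\quad\nu_E=(\eta,0,1-\eta).$$
Consider (17) with $k=1$ and $\tau=0$. This objective is strictly convex and continuously differentiable on the simplex. At $\nu=(t_1,t_2,t_3)$, its partial derivatives are
$$g_1=(3t_1)^b+X,\qquad g_2=(3t_2)^b+\frac{X+Y}2,\qquad g_3=(3t_3)^b+\frac{Y+Z}2,$$
where
$$X=\Big(\frac{t_1+t_2/2}\eta\Big)^b,\qquad Y=\Big(\frac{t_2+t_3}{1-\eta}\Big)^b,\qquad Z=\Big(\frac{t_3}{1-\eta}\Big)^b.$$
On the edge $t_1=0$, the difference $g_2-g_3$ changes sign, so it vanishes at some point. There $X=2(3t_3)^b+Z-2(3t_2)^b$, which stays bounded as $\eta\to0$. Hence $t_2\to0$, and so $g_1\to2\cdot3^b+1$ while $g_3\to3^b+1$. Fix $\eta$ small enough that $g_1>g_2=g_3$. This point of the edge is then the unique minimizer.

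Since $h$ is bounded, $\nu_1(1)\to0$ as $\tau\to0$. At later steps, comparing $\nu_k$ with $\nu_{k-1}$ in (17) gives $D_f(\nu_k\|\nu_{k-1})\le\max R+\tau\log3$. For $\tau\le1$, this implies
$$\nu_k(1)^\alpha\le C\,\nu_{k-1}(1)^{\alpha-1}.$$
So $\nu_k(1)\to0$ as $\tau\to0$, for every fixed $k\ge1$.

On the edge $t_1=0$, the second absorbing state is reached with probability $1/2$. The expert reaches it with probability $(1-\eta)/2$. So $R\ge c_0>0$ on this edge, and $\liminf_{\tau\to0}\Delta_k\ge c_0/2$ for every $k\ge1$.

**The case $\alpha<0$.** Take $f(t)=t^\alpha-1$ and $\tau=1$. Start with a star MDP in which two actions lead to two distinct states and $\nu_E$ is not uniform. The uniform policy is then suboptimal. If $\nu_k$ were optimal, stationarity in (17) would make $f'(\nu_k/\nu_{k-1})$ constant, forcing $\nu_{k-1}=\nu_k$. Hence $\Delta_k>0$ for every $k$.

Add an isolated absorbing state with initial mass $1-\eta$ and target mass $1/2$. Scale the old initial distribution by $\eta$ and the old target by $1/2$. (For $\eta\ne1/2$ this target is not realizable.) The policy stays uniform at the new state. Up to additive constants, the divergence terms of $F$ and $G_\beta$ are multiplied by $\lambda=\frac12(2\eta)^\alpha$, and the entropy by $\eta$. At temperature $\lambda/\eta$, the iterates on the old states are therefore unchanged and every gap is multiplied by $\lambda$. Since $\lambda\to\infty$ as $\eta\to0$, no finite $B(k,2)$ exists. ∎

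## Appendix E: Proof of Theorem 4.6

Here $y_k=w_kz_k$. Put $\delta_k=w_k(z_k-1)$, so that $y_k=w_k+\delta_k$. At every state,
$$\mathbb E_{a\sim\pi_{k-1}}\delta_k=0,\qquad\mathbb E_{a\sim\pi_k}\delta_k=\frac1{w_k}\mathbb E_{a\sim\pi_{k-1}}\delta_k^2\ge0. \tag{21}$$
Let $d_k=\langle\mu_k,\delta_k\rangle=\mathbb E_{\rho_E\pi_{k-1}}\delta_k^2$. Identity (4) becomes
$$F(\pi_k)-F(\pi)+\tau K(\pi\|\pi_k)+\tfrac12\mathbb E_{\rho_E}(v-w_k)^2=\langle\mu_\pi,\delta_k\rangle-d_k. \tag{22}$$
Taking $\pi=\pi_{k-1}$ gives
$$\Delta_{k-1}-\Delta_k\ge d_k+\tfrac12\mathbb E_{\rho_E}(w_k-w_{k-1})^2. \tag{23}$$
The uniform policy maximizes $H$, so $\Delta_0\le D_f(\rho_0\|\rho_E)\le W/2$. Set $\epsilon_k=\|w_k-w_{k-1}\|_\infty/(1-\gamma)$. Summing (23),
$$\sum_{k\ge1}\epsilon_k^2\le\frac{2W\Delta_0}{(1-\gamma)^2}\le\tau^2M^2. \tag{24}$$

Since $\delta_k$ and $\log z_k$ have the same sign,
$$b_k:=(\delta_k+\tau\log z_k)^+=\delta_k^++\tau\log(1+\delta_k^+/w_k).$$
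Call step $k$ *good* if $b_k\le\tau$ at every state-action pair.

**Step 1: good steps contract the gap.** At a good step, $\delta_k\le\tau$ and $z_k\le e$. Let $g(s)=\tau\log\mathbb E_{a\sim\pi_k}e^{\delta_k/\tau}$. By Jensen's inequality and (21), $g\ge0$. For $x\le1$ we have $e^x\le1+x+x^2$ and $e^x\le1+2|x|$. Hence
$$g\le\mathbb E_{a\sim\pi_k}[\delta_k+\delta_k^2/\tau],\qquad g^2\le4\,\mathbb E_{a\sim\pi_k}\delta_k^2.$$
The Gibbs variational inequality gives $\mathbb E_{a\sim\pi^*}\delta_k-\tau\mathrm{KL}(\pi^*\|\pi_k)\le g$ at each state. Using (22) with $\pi=\pi^*$,
$$\begin{aligned}
\Delta_k&\le\mathbb E_{\rho_E}\big[vg-\tfrac12(v-w_k)^2\big]-d_k\le\mathbb E_{\rho_E}\big[w_kg+\tfrac12g^2\big]-d_k\\
&\le\Big(\frac W\tau+2\Big)\mathbb E_{\rho_E\pi_k}\delta_k^2\le\frac{3eW}\tau\,d_k.
\end{aligned}$$
By (23), a good step therefore satisfies $\Delta_k\le\big(1+\frac{\tau}{9W}\big)^{-1}\Delta_{k-1}$.

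**Step 2: a sup-norm potential.** Let $\hat U_k$ and $\hat\pi_k$ solve (3) for the state-only cost $w_k$. Contraction of the soft Bellman operator gives $\|\hat U_k-\hat U_{k-1}\|_\infty\le\epsilon_k$. For $k\ge1$, define
$$X_k=U_k-\hat U_k,\qquad\psi_k=\max_{s,a}\,(\delta_k^++\gamma\mathcal PX_k).$$
Subtracting the two instances of (3),
$$X_k-\gamma\mathcal PX_k=\delta_k+\tau\log(\pi_k/\hat\pi_k).$$
The right side has nonnegative mean under $\pi_k$ at every state, so $\min X_k\ge\gamma\min X_k$. Averaging under $\hat\pi_k$ instead gives $X_k\le\psi_k$. Thus
$$0\le X_k\le\psi_k. \tag{25}$$

For $k\ge2$, put $\Gamma=U_k-U_{k-1}$. Equation (3) at consecutive steps gives
$$\Gamma-\gamma\mathcal P\Gamma=w_k-w_{k-1}+\delta_k-\delta_{k-1}+\tau\log z_k.$$
By (21) and $\mathbb E_{a\sim\pi_{k-1}}\log z_k\le0$, the right side has mean at most $(1-\gamma)\epsilon_k$ under $\pi_{k-1}$. Hence $\Gamma\le\epsilon_k$. Rearranging the same equation,
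$$\delta_k+\tau\log z_k\le\delta_{k-1}^++(2-\gamma)\epsilon_k-\gamma\mathcal P\Gamma.$$
The right side is nonnegative because $\Gamma\le\epsilon_k$, so it also bounds $b_k$. Since $\Gamma\ge X_k-X_{k-1}-\epsilon_k$, we conclude that
$$b_k+\gamma\mathcal PX_k\le\psi_{k-1}+2\epsilon_k. \tag{26}$$
At a pair attaining $\psi_k$, (25) gives $\delta_k^+\ge(1-\gamma)\psi_k$. Evaluating (26) there and using $w_k\le W$,
$$\psi_k+\tau\log\Big(1+\frac{\psi_k}{\tau M}\Big)\le\psi_{k-1}+2\epsilon_k. \tag{27}$$

**Step 3: the initial value.** By (14), $U_1\le W/(1-\gamma)$. Where $\delta_1>0$ we have $\pi_1>1/n$, so (3) gives
$$\delta_1^++\gamma\mathcal PU_1\le\frac W{1-\gamma}+\tau\log n.$$
Where $\delta_1\le0$, the same bound is immediate. Since $w_1\ge0$, we also have $\hat U_1\ge-\tau\log n/(1-\gamma)$. Therefore
$$\psi_1\le\frac{W+\tau\log n}{1-\gamma}\le\tau M(1+\log n).$$

**Step 4: few steps are not good.** Let $\kappa=\tau/(4M)$, and note that $M\ge1$. If $k\ge2$ and $\psi_k>\tau/2$, the logarithmic term in (27) is at least $\kappa$. Then
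$$\psi_k\le\psi_{k-1}-\kappa+2\epsilon_k\le\psi_{k-1}-\frac\kappa2+\frac{2\epsilon_k^2}\kappa.$$
So $m_k=(\psi_k-\tau/2)^+$ satisfies, for all $k\ge2$,
$$m_k\le m_{k-1}-\frac\kappa2\,\mathbf 1[\psi_k>\tau/2]+\frac{2\epsilon_k^2}\kappa.$$
Summing and using (24),
$$\#\{k\ge2:\psi_k>\tau/2\}\le\frac{2\psi_1}\kappa+\frac{4\tau^2M^2}{\kappa^2}\le8M^2(1+\log n)+64M^4.$$
Again by (24), at most $16M^2$ indices have $\epsilon_k>\tau/4$.

By (25) and (26), a step $k\ge3$ is good whenever $\psi_{k-1}\le\tau/2$ and $\epsilon_k\le\tau/4$. The number of steps that are not good is therefore at most
$$2+24M^2+64M^4+8M^2\log n\le N.$$
No step increases the gap, and every good step contracts it by the factor in Step 1. Together with $\Delta_0\le W/2$, this proves the theorem. ∎
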